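# THE CONVEX HULL PROPERTY AND THE TAIL INDEX OF PROJECTION ESTIMATES OF MULTIVARIATE LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a projection estimate of multivariate location stays among the observations. For the estimate based on the median and the median absolute deviation, the answer depends on the dimension $p$. For $p=2$ it lies in the convex hull of every sample of at least four points in general position. For $p\ge3$ there are densities on the unit ball under which it is almost surely, in all large samples, as far from the ball as we please. For normal samples with $p\ge3$ and $n\ge2p$, it has a finite moment of order $q$ if and only if $q<3\lfloor n/2\rfloor-2p+1$. More generally, under a nondegeneracy condition, a projection estimate has only finitely many moments at the normal model whenever its univariate estimates withstand a fraction $1/p$ of outliers. This threshold is sharp.

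*AMS subject classifications.* Primary 62F35; secondary 62H12, 60D05.

*Key words and phrases.* Projection estimates, convex hull, tail index, breakdown point, multivariate median.

## 1. Introduction

The outlyingness of Stahel (1981) and Donoho (1982) leads to two kinds of location estimates. One may use it to weight the observations, as in the Stahel–Donoho estimate, or one may minimize it, as in the projection estimates (P-estimates) of Tyler (1994). The second kind has a high breakdown point and a small maximum bias [Adrover and Yohai (2002), Zuo (2003a), Zuo, Cui and Young (2004)]. Estimates of the first kind, like Tukey's median, always belong to the convex hull of the data. This paper examines whether P-estimates do.

Let $T$ and $S$ be Borel functions of a univariate sample $\mathbf y=(y_1,\dots,y_n)$, with $S\ge0$, such that for all real $a$ and $b$

$$T(a\mathbf y+b)=aT(\mathbf y)+b,\qquad S(a\mathbf y+b)=|a|S(\mathbf y).\tag{1}$$

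For a sample $\mathbf x_1,\dots,\mathbf x_n$ in $\mathbb R^p$, write $\mathbf a'X=(\mathbf a'\mathbf x_1,\dots,\mathbf a'\mathbf x_n)$ and put

$$v(\boldsymbol\zeta)=\sup_{\mathbf a\ne\mathbf 0}\frac{|\mathbf a'\boldsymbol\zeta-T(\mathbf a'X)|}{S(\mathbf a'X)},\qquad v^*=\min_{\boldsymbol\zeta\in\mathbb R^p}v(\boldsymbol\zeta).\tag{2}$$

A P-estimate $\mathbf T_{\rm P}$ is a point where the minimum is attained. When $T$ is the median and $S$ is the median absolute deviation about the median (MAD), it is called the MP estimate, or projection median, and is denoted by $\mathbf T_{\rm MP}$.

Our question comes from two features of Adrover and Yohai (2002). They compute the maximum bias of the MP estimate at elliptical models, and under their least favorable contamination the estimate lies at least twice as far from the center as any of the projected medians. It therefore extrapolates from the univariate estimates. Yet in their simulations they minimize $v$ over the sample points only, which presumes that the solution is among the data. How far can the extrapolation go, and how often?

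The closest earlier result that we know is due to Rousseeuw (2005). He shows that an affine equivariant estimate with breakdown point above $\lfloor(n-p+1)/2\rfloor/n$ must come arbitrarily close to the boundary of the convex hull or leave it. He applies this to a version of the MP estimate, with a bivariate example in which nearly collinear subsets draw the estimate to the boundary. This does not decide whether the estimate leaves the hull, and it says nothing about smaller breakdown points. Chen and Cherapanamjeri (2023) point out that the outlyingness may fail to define an estimate on degenerate samples. As for tails, He, Jurečková, Koenker and Portnoy (1990) and Zuo (2003b) connect high breakdown points with good tail behavior for several classes of estimates. Depersin and Lecué (2021) prove a sub-Gaussian deviation bound for the MP estimate at the normal model, for error probabilities down to $e^{-cn}$.

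We show that the bivariate MP estimate never leaves the hull of a sample in general position, whereas for $p\ge3$ it can be arbitrarily far from a bounded sample. For $p\ge3$ its tail is polynomial even when the data are normal or uniform on a ball, and we find the exact index. The change between $p=2$ and $p=3$ is an instance of a general threshold. Subject to a nondegeneracy condition, a P-estimate can have the convex hull property only if the fraction of outliers that $T$ and $S$ withstand is below $1/p$, and every such fraction is compatible with the property.

Section 2 states the conditions on $T$ and $S$ and deals with the convex hull. Section 3 gives the tail index. Section 4.1 lists some of its values, and Section 4.2 describes a restricted estimate that stays in the hull and keeps the maximum bias of the MP estimate. The theorems are proved in the Appendix.

## 2. The convex hull property

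A sample is in general position if no hyperplane contains more than $p$ of its points. We do not assume that the minimizer in (2) is unique. Deterministic statements hold for every minimizer, and probabilistic ones for every measurable choice.

Fix $p\ge2$, an integer $h$ with $n/2<h\le n$ and $h\ge p+1$, and a constant $K\ge1$. Let $y_{(1)}\le\dots\le y_{(n)}$ be the order statistics. The following conditions are understood to hold for all $\mathbf y\in\mathbb R^n$.

**A1.** If at least $h$ of the $y_j$ lie in $[t-\delta,t+\delta]$, then $|T(\mathbf y)-t|\le K\delta$ and $S(\mathbf y)\le K\delta$.

**A2.** At least $h$ of the $y_j$ satisfy $|y_j-T(\mathbf y)|\le KS(\mathbf y)$.

**A2′.** At least $p+1$ of the $y_j$ satisfy $|y_j-T(\mathbf y)|\le KS(\mathbf y)$.

**A3.** $y_{(h)}\le T(\mathbf y)+S(\mathbf y)\le y_{(n)}$.

By (1), A1 amounts to saying that $T$ and $S$ are bounded on the samples having at least $h$ values in $[-1,1]$. In this sense they withstand $n-h$ outliers. Condition A2′ is a weak form of A2 that keeps the denominator in (2) positive for samples in general position. Under A1 and A2′ the minimum in (2) exists for such samples (Lemma 1).

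The median and the MAD satisfy all four conditions with $h=\lfloor n/2\rfloor+1$ and $K=2$, provided that $n\ge2p$. Indeed, any interval containing $h$ observations contains the median, and the MAD lies between the $h$th smallest absolute deviation and one half of it. For A3, note that the absolute deviations are all at least $y_{(h)}-T$, and that $h$ of them are at most $y_{(n)}-T$. The modified MADs of Tyler (1994) and Gather and Hilker (1997), used with the median, satisfy A1 and A2 with larger values of $h$.

For any admissible $h$, all four conditions hold with $K=3$ for the *shorth pair*. Here $S$ is half the length of the shortest interval containing $h$ observations, and $T$ is its midpoint, averaged over the shortest intervals if there are several. The verification uses only that two intervals containing $h$ observations each must meet.

The results depend on $h$ through

$$k=\left\lceil\frac{n}{n-h}\right\rceil,\tag{3}$$

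with $k=\infty$ if $h=n$. This is the smallest number of $h$-element subsets of $\{1,\dots,n\}$ that can have empty intersection. We always have $k\ge3$, and $k\le p$ if and only if $(n-h)/n\ge1/p$. For the MP estimate, $k=3$ whenever $n\ge6$.

**THEOREM 1.** *Assume A1 and A2, let the sample be in general position, and suppose that $k>p$.*

(i) *We have $\|\mathbf T_{\rm P}\|\le K(1+K)\max_j\|\mathbf x_j\|$.*

(ii) *If A3 also holds, then $\mathbf T_{\rm P}$ lies in the convex hull of the sample.*

(iii) *If $k>p+1$, then $v^*\le K$.*

**COROLLARY 1.** *For $p=2$ and $n\ge4$, the MP estimate of a sample in general position lies in the convex hull of the sample.*

**REMARK 1.** The counting behind Theorem 1 is that of the centerpoint theorem [Rado (1946), Donoho and Gasko (1992)], and part (iii) has the same threshold $1/(p+1)$. Parts (i) and (ii) reach the larger threshold $1/p$, which is what brings the bivariate MP estimate within their scope.

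Now imagine data in $\mathbb R^3$ that form three equal clusters along the legs of a tripod, close to its feet. Each pair of legs spans a plane containing two thirds of the data, so the MAD is nearly zero in the direction normal to that plane. The three planes meet only at the apex, and the MP estimate is forced there.

The next theorem makes this precise and shows that the effect is stable. For a distribution $G$, define $\mathbf T_{\rm P}(G)$ by (2), with $T$ and $S$ applied to the projections of $G$. Let $\Delta(F,G)$ be the supremum of $|F(B)-G(B)|$ over all slabs $B=\{\mathbf x:|\mathbf a'\mathbf x-t|\le s\}$.

**THEOREM 2.** *Let $p\ge3$ and $1/2\le\alpha<1-1/p$. Let $T$ be the median and $S$ the $\alpha$-quantile of the absolute deviations about it. For every $R>0$ there is a distribution $F$, with a bounded density vanishing outside the unit ball, such that*

$$\|\mathbf T_{\rm P}(G)\|>R\qquad\text{whenever}\qquad\Delta(F,G)<\min\{1/6,\ 1-1/p-\alpha\}.$$

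*In particular, for an i.i.d. sequence from $F$, almost surely $\|\mathbf T_{\rm P}\|>R$ for all large $n$.*

**REMARK 2.** The MP estimate is the case $\alpha=1/2$, where the bound on $\Delta$ equals $1/6$. The conclusion then persists under any contamination of $F$ by a fraction $\varepsilon<1/6$. It does not depend on outliers, ties or small samples.

## 3. Tail index and moments of P-estimates

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. with density $f$. We use two conditions, both of which hold for nonsingular normal distributions and for the uniform distribution on a convex body.

**D1.** The density $f$ is bounded away from zero on some ball.

**D2.** For every $q>0$, the function $(1+\|\mathbf x\|)^qf(\mathbf x)$ is bounded.

For $k\le p+1$ define

$$\kappa=k(h-p)+p+1-k.\tag{4}$$

The constants in the next two theorems depend on $n,p,h,K$ and $f$, but not on $R$.

**THEOREM 3.** *Assume A1, A2′ and D1. If $k\le p$, there is $c>0$ such that, for all large $R$,*

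$$P(\|\mathbf T_{\rm P}\|>R)\ge cR^{-\kappa}.$$

*If $k\le p+1$, the same lower bound holds for $P(v^*>R)$.*

**THEOREM 4.** *Assume A1, A2 and D2, and suppose that $k\le p+1$. Put $\Lambda(R)=1$ if $h\ge p+2$, and $\Lambda(R)=\{\log(e+R)\}^{p+1-k}$ if $h=p+1$. There is $C$ such that, for all $R\ge1$,*

$$P(\|\mathbf T_{\rm P}\|>R)+P(v^*>R)\le C\Lambda(R)R^{-\kappa}.$$

Under A1, A2, D1 and D2 we thus have a dichotomy. If $k>p$, all moments of $\mathbf T_{\rm P}$ are finite by Theorem 1. If $k\le p$, exactly the moments of order less than $\kappa$ are finite. Taking $k=3$ and $h=\lfloor n/2\rfloor+1$ gives the following result.

**COROLLARY 2.** *Let $p\ge3$ and $n\ge2p$, and assume D1 and D2. For $q>0$,*

$$E\|\mathbf T_{\rm MP}\|^q<\infty\qquad\text{if and only if}\qquad q<3\lfloor n/2\rfloor-2p+1.$$

*If $n\ge2p+2$, then $R^{3\lfloor n/2\rfloor-2p+1}P(\|\mathbf T_{\rm MP}\|>R)$ stays bounded away from zero and infinity as $R\to\infty$.*

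**REMARK 3.** The two parts of (4) have a geometric meaning. Each of $k$ hyperplanes must pass within about $1/R$ of $h$ observations, which contributes a factor $R^{-(h-p)}$. The nearest common point of the hyperplanes must be at distance about $R$, which contributes $R^{-(p+1-k)}$. Theorem 4 shows that no other configuration has a smaller exponent.

**REMARK 4.** Theorem 3 needs only A2′. Hence no choice of $T$ and $S$ satisfying this condition and withstanding a fraction $1/p$ of outliers yields the convex hull property, or even a bound of the form $\|\mathbf T_{\rm P}\|\le C\max_j\|\mathbf x_j\|$. For every admissible $h$ with $(n-h)/n<1/p$, the shorth pair has the property by Theorem 1(ii). The threshold is therefore exact for each sample size.

**REMARK 5.** Tail performance is commonly measured by the limiting behavior of

$$\frac{\log P(\|\mathbf T\|>R)}{\log P(\|\mathbf x_1\|>R)}$$

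as $R\to\infty$. For any estimate in the convex hull, the lower limit is at least 1. For the MP estimate at the normal model with $p\ge3$, the limit is 0, in spite of its high breakdown point. In particular, the bound of Depersin and Lecué (2021) cannot be extended to all error probabilities.

## 4. Practical consequences

### 4.1. Values of the tail index

Table 1 evaluates the index in Corollary 2. Its smallest value is $p+1$, attained for $n=2p$ and $n=2p+1$, so the mean square error of the MP estimate is always finite under these assumptions. The index grows like $3n/2$. For large normal samples, Corollary 2 therefore concerns very rare events. For clustered data, Theorem 2 shows that the same mechanism can operate with probability tending to one.

**TABLE 1.** *Tail index of the MP estimate (a dash indicates $n<2p$)*

| $p$ | $n=10$ | $n=20$ | $n=50$ | $n=100$ |
|---|---|---|---|---|
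| 3 | 10 | 25 | 70 | 145 |
| 5 | 6 | 21 | 66 | 141 |
| 10 | – | 11 | 56 | 131 |
| 20 | – | – | 36 | 111 |

### 4.2. A restricted estimate

The threshold $1/p$ applies to unrestricted minimization. Let $\mathbf T_{\rm R}$ minimize the MP outlyingness over the convex hull of the sample, or over the closed convex hull of the support in the case of a distribution. This estimate is affine equivariant, and all its moments are finite under D2. It agrees with the MP estimate whenever $v^*\le1$, since A3 then places every unrestricted minimizer in the hull.

If the central model has support $\mathbb R^p$, so does every distribution in its contamination neighborhoods, and the restriction is void. The maximum bias obtained by Adrover and Yohai (2002, Theorem 4) therefore holds for $\mathbf T_{\rm R}$ without change.

The usual breakdown argument [Tyler (1994)] also carries over. Replace at most $\min\{n-h,\ h-p-1\}$ points of a sample in general position. By A1, $|T|$ and $S$ remain bounded over unit directions. By A2, $S$ remains bounded away from zero, since $p+1$ original points lie within $KS$ of $T$. Hence $v$ is bounded at any retained observation. It is then bounded at $\mathbf T_{\rm R}$, and so is $\|\mathbf T_{\rm R}\|$. The breakdown point is thus at least $\min\{n-h+1,\ h-p\}/n$, which tends to $1/2$ for fixed $p$.

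## APPENDIX

We write $d=p+1$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $R$ or $\delta$.

**LEMMA 1.** *Assume A1 and A2′, and let the sample be in general position. Let $\mathcal A$ be the closure of the set of triples $(\mathbf a,T(\mathbf a'X),S(\mathbf a'X))$ with $\|\mathbf a\|=1$. Then $v$ attains its minimum, and for all $\boldsymbol\zeta$*

$$\|\boldsymbol\zeta\|\le K(1+v(\boldsymbol\zeta))\max_j\|\mathbf x_j\|.\tag{5}$$

*Given a minimizer $\boldsymbol\zeta$, call $(\mathbf a,t,s)\in\mathcal A$ active if $\mathbf a'\boldsymbol\zeta-t=v^*s$, and let $\mathcal N$ be the set of vectors $\mathbf a/s$ from active triples. Then $\mathcal N$ is compact and $\mathbf 0\in\operatorname{conv}\mathcal N$. Moreover, there are active triples and weights $\lambda_l\ge0$ with sum 1 such that*

$$\sum_{l=1}^{d}\lambda_l\frac{\mathbf a_l'\mathbf x-t_l}{s_l}=v^*\qquad\text{for all }\mathbf x\in\mathbb R^p.\tag{6}$$

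PROOF. By A1, both $|t|$ and $s$ are at most $K\max_j\|\mathbf x_j\|$ on $\mathcal A$. Thus $\mathcal A$ is compact, and taking $\mathbf a$ parallel to $\boldsymbol\zeta$ gives (5). By A2′ and general position, $s$ is bounded away from zero on $\mathcal A$. Since $\mathcal A$ is invariant under $(\mathbf a,t,s)\mapsto(-\mathbf a,-t,s)$,

$$v(\boldsymbol\zeta)=\max_{\mathcal A}\frac{\mathbf a'\boldsymbol\zeta-t}{s}.$$

This function is continuous, and by (5) it attains its minimum.

Suppose that $\mathbf 0\notin\operatorname{conv}\mathcal N$. Then there are $\mathbf u$ and $c>0$ such that $\mathbf a'\mathbf u/s\le-c$ on an open neighborhood of the active triples. On the rest of $\mathcal A$, the ratio $(\mathbf a'\boldsymbol\zeta-t)/s$ is bounded by a number smaller than $v^*$. Hence $v(\boldsymbol\zeta+\tau\mathbf u)<v^*$ for small $\tau>0$, which is impossible.

Carathéodory's theorem now gives $\sum_{l\le d}\lambda_l\mathbf a_l/s_l=\mathbf 0$. The left side of (6) is therefore constant in $\mathbf x$, and at $\boldsymbol\zeta$ it equals $v^*$. □

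Conditions A2 and A3 are preserved under limits. When assumed, they hold for all triples in $\mathcal A$, with $y_j=\mathbf a'\mathbf x_j$ and with $(t,s)$ in place of $(T,S)$.

PROOF OF THEOREM 1. Let $\boldsymbol\zeta$ be a minimizer. We first show that $\boldsymbol\zeta$ lies in the convex hull of the sample if

$$\text{each }\boldsymbol\nu\in\mathcal N\text{ satisfies }\boldsymbol\nu'(\mathbf x_j-\boldsymbol\zeta)<0\text{ for at least }h\text{ indices }j.\tag{7}$$

Otherwise there is $\mathbf b$ with $\mathbf b'(\mathbf x_j-\boldsymbol\zeta)>0$ for all $j$. Let $\tau\ge0$ be the largest number such that $\tau\mathbf b\in\operatorname{conv}\mathcal N$. The point $\tau\mathbf b$ lies in a supporting hyperplane of $\operatorname{conv}\mathcal N$. By Carathéodory's theorem in that hyperplane, it is a convex combination $\sum_{l\le p}\lambda_l\boldsymbol\nu_l$ of $p$ elements of $\mathcal N$. Since $k>p$, the corresponding $p$ index sets in (7) have a common element $j$. Then

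$$0\le\tau\mathbf b'(\mathbf x_j-\boldsymbol\zeta)=\sum_{l\le p}\lambda_l\boldsymbol\nu_l'(\mathbf x_j-\boldsymbol\zeta)<0,$$

a contradiction.

If $v^*>K$, then A2 implies (7), so $\boldsymbol\zeta$ is in the hull. If $v^*\le K$, apply (5). This proves (i).

Now assume A3. If $v^*>1$, its first inequality implies (7). If $v^*\le1$, its second inequality gives $\mathbf a'\boldsymbol\zeta\le\max_j\mathbf a'\mathbf x_j$ for every $\mathbf a$. This proves (ii).

Finally, if $k>d$, there is $j$ such that $|\mathbf a_l'\mathbf x_j-t_l|\le Ks_l$ for all $d$ triples in (6). Setting $\mathbf x=\mathbf x_j$ proves (iii). □

PROOF OF THEOREM 2. Take $0<\eta\le1$, put $C_\eta=3p+4+6/\eta$, and choose $\delta>0$ with $p\delta(1+2C_\eta)\le1/2$. Let $F$ be the equal mixture of the uniform distributions on the boxes

$$B_i=\{\mathbf x:1\le x_i\le1+\eta,\ |x_l|\le\delta\text{ for }l\ne i\},\qquad i=1,\dots,p.$$

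Let $G$ satisfy the bound on $\Delta(F,G)$. Fix $\mathbf a\neq\mathbf 0$, and let $t$ and $s$ be the values of $T$ and $S$ for the corresponding projection of $G$. The slab $\{|\mathbf a'\mathbf x-t|\le s\}$ has $G$-probability at least $1/2$, and hence $F$-probability greater than $1/3$. So it has probability greater than $1/3$ under the uniform distribution on some $B_i$.

Under that distribution the coordinates are independent and uniform on intervals of lengths $w_l$, where $w_i=\eta$ and $w_l=2\delta$ for $l\ne i$. Conditioning on all coordinates but the $l$th bounds the probability of the slab by $2s/(|a_l|w_l)$. Hence $|a_l|w_l\le6s$ for all $l$. In particular $s$ is bounded away from zero over unit vectors, and a minimizer of $v$ exists. Taking a point of $B_i$ in the slab, we obtain

$$|t|\le s+6s(1+\eta)/\eta+3(p-1)s=C_\eta s.$$

Thus $v(\mathbf 0)\le C_\eta$.

For each $i$, the slab $\{|x_i|\le\delta\}$ has $F$-probability $1-1/p$, and hence $G$-probability greater than $\alpha$. In the $i$th coordinate direction we therefore have $|t|\le\delta$ and $s\le2\delta$, so that $v(\boldsymbol\zeta)\ge(|\zeta_i|-\delta)/(2\delta)$. Every minimizer satisfies $|\zeta_i|\le\delta(1+2C_\eta)$ for all $i$, and so $|\sum_i\zeta_i|\le1/2$. On the support of $F$, in contrast, $|\sum_ix_i-1|\le2\eta$.

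The affine map

$$\mathbf x\mapsto\frac1{2\sqrt p}\Bigl(x_1,\dots,x_{p-1},\ \frac{\sum_ix_i-1}{\eta}\Bigr)$$

sends the support into the unit ball, and sends every minimizer to a point of norm at least $1/(4\eta\sqrt p)$. It preserves $\Delta$, so the first assertion follows by taking $\eta$ small. The second follows because slabs form a Vapnik–Chervonenkis class, so the empirical distributions $F_n$ satisfy $\Delta(F,F_n)\to0$ almost surely. □

Lemmas 2–4 construct the samples needed for Theorem 3. Assume $k\le d$ and put $r=d-k$. When $r=0$, the matrices $W$, $V$, $\Gamma$ and the vectors $\mathbf w$, $\boldsymbol\omega$ below are omitted, together with the conditions on them.

Choose sets $J_1,\dots,J_k$, each of size $n-h$, whose union is $\{1,\dots,n\}$. By (3), no $k-1$ of them have this union. Each $J_i$ therefore contains an index $j_i$ that belongs to none of the others.

For $0<\delta<1$, call an $n\times d$ matrix $U=(E,W)$ *standard* if the following conditions hold, where $E$ has $k$ columns and a subscript $I$ selects rows.

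(a) $1\le E_{ji}\le2$ for $j\in J_i$, and $|E_{ji}|\le\delta$ for $j\notin J_i$.

(b) All entries of $W$ lie in $[-1,1]$.

(c) For each set $I$ of $d$ rows there is a $d\times r$ matrix $V$ with orthonormal columns such that $V'E_I=0$ and the smallest singular value of $V'W_I$ is at least $c_0$.

**LEMMA 2.** *The constant $c_0>0$ can be chosen, independently of $\delta$, so that the set of standard matrices has volume at least $c\delta^{kh}$.*

PROOF. The matrices $E$ satisfying (a) have volume $(2\delta)^{kh}$. Fix one of them. For each $I$, the matrix $E_I$ has rank at most $k$, so we can choose $V$ with orthonormal columns and $V'E_I=0$.

Let $W$ be uniform on the cube in (b). The columns of $V'W_I$ are independent orthogonal projections of the uniform distribution on $[-1,1]^d$. Hence the density and the support of $V'W_I$ are bounded uniformly in $V$. Singular matrices form a closed null set, so for small $c_0$ the probability that (c) fails for some $I$ is at most $1/2$. □

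Write points of $\mathbb R^d$ as $\mathbf z=(\boldsymbol\xi,\mathbf w)\in\mathbb R^k\times\mathbb R^r$, and put $\ell(\mathbf z)=\sum_i\xi_i$. Identify $\mathbb R^p$ with the hyperplane $\{\ell=1\}$ through

$$\hat{\mathbf x}=\Bigl(x_1,\dots,x_{k-1},\ 1-\sum_{i<k}x_i,\ x_k,\dots,x_p\Bigr).$$

For $\ell(\mathbf z)>0$, let $\pi(\mathbf z)$ be the point $\mathbf x$ with $\hat{\mathbf x}=\mathbf z/\ell(\mathbf z)$.

Let $\theta=(A,\Gamma)$, where $A$ is a $k\times k$ matrix with unit diagonal and $\Gamma$ is a $k\times r$ matrix. Thus $\theta$ has $kp$ free entries. Denote the $i$th row of $(A,\Gamma)$ by $\boldsymbol\beta_i'$, and define

$$\Phi_\theta(\mathbf z)=(A\boldsymbol\xi+\Gamma\mathbf w,\ \mathbf w),\qquad\mathbf b=(A')^{-1}\mathbf 1,\qquad\boldsymbol\omega=\Gamma'\mathbf b.$$

Then

$$\ell(\mathbf z)=\sum_{i\le k}b_i\boldsymbol\beta_i'\mathbf z-\boldsymbol\omega'\mathbf w.\tag{8}$$

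Fix $\eta_0>0$ so small that, when all free entries are at most $\eta_0$ in absolute value, $\Phi_\theta$ and its inverse have norm at most 2 and $1/2\le b_i\le2$ for all $i$. Let $\Theta_R$ be the set of such $\theta$ with $1/(2R)\le\|\boldsymbol\omega\|\le1/R$. For $R\ge4/\eta_0$,

$$\operatorname{vol}(\Theta_R)\ge cR^{-r}.\tag{9}$$

To see this, fix $A$ and the first $k-1$ rows of $\Gamma$, the latter with entries at most $\eta_0/(8k)$ in absolute value. Then $\boldsymbol\omega$ is a translate of $b_k$ times the last row. Every $\boldsymbol\omega$ in the required shell is obtained from a last row with entries at most $\eta_0$ in absolute value, which gives (9).

Let $\mathcal Z_\theta$ be the set of $Z=(\mathbf z_1,\dots,\mathbf z_n)$ for which the matrix with rows $\mathbf u_j=\Phi_\theta(\mathbf z_j)$ is standard. Put $D=\{\mathbf z:\|\mathbf z\|\le4\sqrt d,\ \ell(\mathbf z)\ge1/4\}$.

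**LEMMA 3.** *Assume A1 and A2′. There is $\eta\in(0,1)$ such that the following holds for all large $R$, with $\delta=\eta/R$. If $\theta\in\Theta_R$ and $Z\in\mathcal Z_\theta$, then $Z\in D^n$. If in addition the sample $\mathbf x_j=\pi(\mathbf z_j)$ is in general position, then $v^*\ge cR$ and, when $r\ge1$, $\|\mathbf T_{\rm P}\|>R/2$.*

PROOF. We have $\|\mathbf z_j\|\le2\|\mathbf u_j\|\le4\sqrt d$. Each $j$ belongs to some $J_i$, so (8) gives

$$\ell(\mathbf z_j)\ge1/2-2k\delta-\sqrt d/R\ge1/4$$

for large $R$. Hence $Z\in D^n$ and $\|\mathbf x_j\|\le16\sqrt d$.

Consider the affine functions $f_i(\mathbf x)=\boldsymbol\beta_i'\hat{\mathbf x}$. By (a), $|f_i(\mathbf x_j)|\le4\delta$ for the $h$ indices $j\notin J_i$. Let $\|\boldsymbol\zeta\|\le R/2$, or let $\boldsymbol\zeta$ be arbitrary if $r=0$. By (8), $\sum_ib_if_i(\boldsymbol\zeta)\ge1/2$, so $f_i(\boldsymbol\zeta)\ge1/(4k)$ for some $i$. For $\delta\le1/(32kK)$ this $f_i$ is not constant, and (1) and A1 give

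$$v(\boldsymbol\zeta)\ge\frac{1/(4k)-4K\delta}{4K\delta}\ge\frac{R}{32kK\eta}.\tag{10}$$

This finishes the case $r=0$.

For $r\ge1$, put $\mathbf w_0=-\boldsymbol\omega/\|\boldsymbol\omega\|^2$, so that $\|\mathbf w_0\|\le2R$. By (8), the vector $\Phi_\theta^{-1}(\mathbf 0,\mathbf w_0)$ has $\ell=1$. It therefore equals $\hat{\boldsymbol\zeta}_0$ for some $\boldsymbol\zeta_0\in\mathbb R^p$.

Let $I$ be any set of $d$ indices, take $V$ from (c), and put $\boldsymbol\lambda=V(W_I'V)^{-1}\mathbf w_0$. Then

$$\sum_{j\in I}\lambda_j\mathbf u_j=(\mathbf 0,\mathbf w_0),\qquad\|\boldsymbol\lambda\|\le2R/c_0.$$

Applying $\Phi_\theta^{-1}$ gives $\hat{\boldsymbol\zeta}_0=\sum_{j\in I}\lambda_j\ell(\mathbf z_j)\hat{\mathbf x}_j$. So $\boldsymbol\zeta_0$ is an affine combination of any $d$ observations, with coefficients whose absolute values sum to at most $C_1R$. The constant $C_1$ does not depend on $\eta$.

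For each direction $\mathbf a$, use the $d$ observations provided by A2′. This gives

$$|\mathbf a'\boldsymbol\zeta_0-T(\mathbf a'X)|\le C_1RK\,S(\mathbf a'X),$$

and hence $v(\boldsymbol\zeta_0)\le C_1KR$. Choose $\eta$ so small that the last term in (10) exceeds $C_1KR$. Then no minimizer has norm at most $R/2$, and (5) gives $v^*\ge cR$. □

**LEMMA 4.** *For each $Z$, the set $\{\theta\in\Theta_R:Z\in\mathcal Z_\theta\}$ has diameter at most $C\delta$.*

PROOF. Let $\theta$ and $\theta^*$ belong to this set, and let $U=(E,W)$ be the standard matrix obtained from $Z$ and $\theta$. Fix $i$. There is a vector $\mathbf g=(\mathbf g_E,\mathbf g_W)$ with $\|\mathbf g\|\le4$ such that $\boldsymbol\beta_i^{*\prime}\mathbf z=\mathbf g'\Phi_\theta(\mathbf z)$ for all $\mathbf z$. Since $Z\in\mathcal Z_{\theta^*}$, we have $|\mathbf g'\mathbf u_j|\le\delta$ for $j\notin J_i$.

As $h\ge d$, we may choose a set $I$ of $d$ indices outside $J_i$. With $V$ from (c), $V'W_I\mathbf g_W=V'U_I\mathbf g$, so $\|\mathbf g_W\|\le\sqrt d\,\delta/c_0$. For $l\le k$ with $l\ne i$, consider row $j_l$, which is not in $J_i$. Its $l$th entry is at least 1, and its other entries in $E$ are at most $\delta$ in absolute value. Hence $|g_l|\le C\delta$.

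It follows that $\|\boldsymbol\beta_i^*-g_i\boldsymbol\beta_i\|\le C\delta$. Both $\boldsymbol\beta_i^*$ and $\boldsymbol\beta_i$ have $i$th coordinate 1. Therefore $|g_i-1|\le C\delta$, and $\|\boldsymbol\beta_i^*-\boldsymbol\beta_i\|\le C\delta$. □

PROOF OF THEOREM 3. Take $\delta=\eta/R$ as in Lemma 3, and let $\mathcal Z$ be the union of the sets $\mathcal Z_\theta$ over $\theta\in\Theta_R$. Lemma 2 gives $\operatorname{vol}(\mathcal Z_\theta)\ge c\delta^{kh}$. By (9), Fubini's theorem and Lemma 4,

$$cR^{-r}\delta^{kh}\le\int_{\Theta_R}\operatorname{vol}(\mathcal Z_\theta)\,d\theta\le C\delta^{kp}\operatorname{vol}(\mathcal Z).$$

Thus $\operatorname{vol}(\mathcal Z)\ge cR^{-r-k(h-p)}=cR^{-\kappa}$.

If $\mathbf z$ is uniform on $D$, then $\pi(\mathbf z)$ has a bounded density supported in the ball of radius $16\sqrt d$ about the origin. By D1 and equivariance, after a translation and a dilation we may assume that $f$ is bounded away from zero on this ball. The conclusions of Lemma 3 then hold with probability at least $c\operatorname{vol}(\mathcal Z)$. Rescaling $R$ completes the proof. □

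Lemmas 5–7 lead to Theorem 4. The idea is to describe the size of $v^*$ through a random convex body whose distribution, for Cauchy samples, is rotation invariant.

Let $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^d$ be such that any $d$ of them are linearly independent, and put

$$\mathcal B=\{\boldsymbol\beta\in\mathbb R^d:|\boldsymbol\beta'\mathbf z_j|\le\|\mathbf z_j\|\text{ for at least }h\text{ indices }j\}.$$

This set is compact, contains the unit ball, and depends only on the lines spanned by the $\mathbf z_j$.

We apply Gram–Schmidt orthogonalization with pivoting. Starting from $L_0=\{\mathbf 0\}$, choose $\mathbf b_i\in\mathcal B$ at maximal distance $N_i$ from $L_{i-1}$, and let $L_i$ be the span of $\mathbf b_1,\dots,\mathbf b_i$. Let $\mathbf q_1,\dots,\mathbf q_d$ be the resulting orthonormal basis, with $\mathbf q_i'\mathbf b_i=N_i$. We call this a *greedy system*. It satisfies $N_1\ge\dots\ge N_d\ge1$ and

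$$|\mathbf q_i'\boldsymbol\beta|\le\operatorname{dist}(\boldsymbol\beta,L_{i-1})\le N_i\qquad\text{for all }\boldsymbol\beta\in\operatorname{conv}\mathcal B.\tag{11}$$

**LEMMA 5.** *Assume A1, A2 and $k\le d$. For a sample in general position, put $\mathbf z_j=(1,\mathbf x_j)$, $M=\max_j\|\mathbf z_j\|$ and $\mathbf e=(1,0,\dots,0)$. If $0<\rho\le v^*/K$, then $\rho\mathbf e\in\operatorname{conv}\mathcal B$, and every greedy system has $N_k\ge\rho/(2^{k-1}M)$.*

PROOF. For the triples in (6), A2 shows that the vectors $(-t_l,\mathbf a_l)/(Ks_l)$ belong to $\mathcal B$. Their average with weights $\lambda_l$ is $(v^*/K)\mathbf e$. Since $\mathbf 0\in\mathcal B$, the first assertion follows.

Write $\rho\mathbf e=\sum_{i<k}c_i\mathbf b_i+\boldsymbol\nu$ with $\boldsymbol\nu$ orthogonal to $L_{k-1}$. By (11), $\|\boldsymbol\nu\|\le N_k$. Taking the inner product with $\mathbf q_i$ and using (11) again gives

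$$|c_i|\le1+\sum_{i<l<k}|c_l|,$$

so $\sum_{i<k}|c_i|\le2^{k-1}-1$. By (3), there is an index $j$ such that $|\mathbf b_i'\mathbf z_j|\le\|\mathbf z_j\|$ for all $i<k$. Therefore

$$\rho=\rho\mathbf e'\mathbf z_j\le(2^{k-1}-1+N_k)\|\mathbf z_j\|\le2^{k-1}N_kM.\qquad\square$$

For $\mathbf t=(t_1,\dots,t_d)$ with $t_1\ge\dots\ge t_d\ge1$, let $\mathcal E(\mathbf t)$ be the event that some greedy system satisfies $t_i\le N_i<2t_i$ for all $i$.

**LEMMA 6.** *Let the $\mathbf z_j$ be independent $N(\mathbf 0,I_d)$ vectors. For every $\rho>0$,*

$$P\bigl(\mathcal E(\mathbf t),\ \rho\mathbf e\in\operatorname{conv}\mathcal B\bigr)\le C\prod_{i=1}^dt_i^{-(h-p)}\min\{1,t_i/\rho\},$$

*where $C$ does not depend on $\mathbf t$ or $\rho$.*

PROOF. We first show that

$$P(\mathcal E(\mathbf t))\le C\prod_{i=1}^dt_i^{-(h-p)}.\tag{12}$$

Let $Z$ be the matrix with rows $\mathbf z_j'$. Call an orthogonal matrix $Q^*$, with columns $\mathbf q_i^*$, *adapted* if for each $i$ there is a set $I$ of $h$ rows such that

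$$\operatorname{dist}\bigl(Z_I\mathbf q_i^*,\ \operatorname{span}\{Z_I\mathbf q_l^*:l<i\}\bigr)\le\sqrt h\,(2d+1)/t_i.$$

For fixed $Q^*$, the vectors $Z\mathbf q_i^*$ are independent and standard normal. The span above has codimension at least $h-i+1$ in $\mathbb R^h$. Conditioning successively, and summing over the choices of the sets $I$, we obtain

$$P(Q^*\text{ is adapted})\le C\prod_{i=1}^dt_i^{-(h-i+1)}.\tag{13}$$

Now suppose that $\mathcal E(\mathbf t)$ occurs and that $\|\mathbf z_j\|\le1$ for all $j$. Take a greedy system that realizes $\mathcal E(\mathbf t)$, and let $Q$ have columns $\mathbf q_i$. We can write $\mathbf b_i=\sum_{l\le i}c_{il}\mathbf q_l$, where $c_{ii}=N_i\ge t_i$ and, by (11), $|c_{il}|\le2t_l$.

If $\|\mathbf q_l^*-\mathbf q_l\|\le1/t_l$ for all $l$, the vector $\sum_{l\le i}c_{il}\mathbf q_l^*$ is within $2d$ of $\mathbf b_i$. Its inner product with $\mathbf z_j$ is then at most $2d+1$ in absolute value for $h$ indices $j$. Dividing by $c_{ii}$ shows that $Q^*$ is adapted.

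In particular, consider $Q^*=Q\exp(H)$, where $H$ is skew-symmetric and $|H_{il}|\le c/t_i$ for $i<l$. The $l$th column of $H$ has norm at most $c\sqrt d/t_l$. Since $\exp(sH)$ is orthogonal for every $s$, the same bound holds for the $l$th column of $\exp(H)-I_d$. For small fixed $c$, all these matrices $Q^*$ are therefore adapted. The exponential map is a diffeomorphism near zero, so they have Haar measure at least $c\prod_it_i^{-(d-i)}$.

Integrating (13) with respect to Haar measure now gives

$$P\bigl(\mathcal E(\mathbf t),\ \max_j\|\mathbf z_j\|\le1\bigr)\le C\prod_{i=1}^dt_i^{-(h-i+1)+(d-i)}=C\prod_{i=1}^dt_i^{-(h-p)}.$$

The event $\mathcal E(\mathbf t)$ depends only on the directions of the $\mathbf z_j$, which are independent of their norms. This proves (12).

Both $\mathcal E(\mathbf t)$ and the distribution of $Z$ are rotation invariant. In the probability to be bounded, we may therefore replace $\mathbf e$ by an independent vector $\mathbf u$ that is uniform on the unit sphere. On $\mathcal E(\mathbf t)$, (11) shows that $\rho\mathbf u\in\operatorname{conv}\mathcal B$ implies $|\mathbf q_i'\mathbf u|\le2t_i/\rho$ for all $i$. The part of the unit ball spanned by these directions lies in a box with half-sides $\min\{1,2t_i/\rho\}$. Their probability is thus at most $C\prod_i\min\{1,t_i/\rho\}$, and (12) completes the proof. □

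Let $P_0$ denote sampling from the spherical Cauchy density $f_0(\mathbf x)\propto(1+\|\mathbf x\|^2)^{-d/2}$, and let $M$ be as in Lemma 5.

**LEMMA 7.** *Assume A1, A2 and $k\le d$. For all $R>0$ and $L\ge1$,*

$$P_0(v^*>R,\ M\le L)\le CL^{k(h-p)}\Lambda(R)R^{-\kappa},$$

*where $C$ does not depend on $L$.*

PROOF. The bound is trivial for $R<K$, so assume that $\rho=R/K\ge1$. A Cauchy sample is obtained by dividing independent $N(\mathbf 0,I_d)$ vectors by their first coordinates, which gives the vectors $(1,\mathbf x_j)$. This operation does not change $\mathcal B$, so Lemma 6 applies.

Put $\tau=\rho/(2^kL)$. By Lemma 5, the event in question implies that $\rho\mathbf e\in\operatorname{conv}\mathcal B$. It also implies that $\mathcal E(\mathbf t)$ occurs for some $\mathbf t$ whose entries belong to $\{1,2,4,\dots\}$ and satisfy $t_1,\dots,t_k\ge\tau$. With $t$ running over these powers of 2, Lemma 6 bounds its probability by

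$$C\Bigl(\sum_{t\ge\tau}t^{-(h-p)}\Bigr)^{k}\Bigl(\sum_{t\ge1}t^{-(h-p)}\min\{1,t/\rho\}\Bigr)^{d-k}.$$

The first sum is at most $C\tau^{-(h-p)}$. The second is at most $C/\rho$ if $h\ge p+2$, and at most $C\log(e+\rho)/\rho$ if $h=p+1$. Since $\kappa=k(h-p)+d-k$, the lemma follows. □

PROOF OF THEOREM 4. By D2, for every $q>0$ there is $C_q$ such that

$$\prod_{j=1}^n\frac{f(\mathbf x_j)}{f_0(\mathbf x_j)}\le C_qM^{-q}.$$

Fix $q>\kappa+k(h-p)$, and split the sample space into the sets $\{2^m\le M<2^{m+1}\}$, $m\ge0$. Lemma 7 gives

$$P(v^*>R)\le C_q\sum_{m\ge0}2^{-mq}P_0(v^*>R,\ M\le2^{m+1})\le C\Lambda(R)R^{-\kappa}.$$

By (5), $\|\mathbf T_{\rm P}\|>R$ implies that either $M>R/(2K)$ or $v^*>R/(2KM)$. The first event has probability at most $CR^{-q}$. By Lemma 7 and the monotonicity of $\Lambda$, the second has probability at most

$$C_q\sum_{m\ge0}2^{-mq}P_0\Bigl(v^*>\frac{R}{2^{m+2}K},\ M\le2^{m+1}\Bigr)\le C\Lambda(R)R^{-\kappa}\sum_{m\ge0}2^{-m\{q-\kappa-k(h-p)\}}.$$

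The last series converges, which proves the theorem. □
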